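# Estimating the intervention curve in polygenic two-sample Mendelian randomization: the limits of individual and summary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample Mendelian randomization (MR) with many weak instruments returns one number, a slope. The effect of an actual intervention is a point on a curve: the mean outcome $\theta(t)$ after everyone's exposure is shifted by $t$. We determine how much of this curve can be learned from two samples of size $n$ and $p$ independent common genetic variants. The variants are assumed to act additively on the exposure, through small, independent, centered effects that are independent of the outcome mechanism. The outcome is bounded and responds smoothly, on average, to the exposure. It is otherwise an arbitrary function of the exposure, the variants and the confounders, so no instrument need be valid.

With individual data, the minimax squared error for the $k$-th derivative of the curve at zero has order $\min\{1,\,1/p+(1+p/n)^k/n\}$. When $p=O(n)$, the whole curve can be estimated on bounded intervals at the same rate as the slope. As $n,p\to\infty$, it can be estimated consistently if and only if $p\le n^{1+o(1)}$.

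With summary data computed one variant at a time, a bounded number of bits per variant attains the optimal rate for the slope. For every higher derivative, any such release with $B$ bits per variant has minimax squared error at least $c/B$, however large the sample. When $p=O(n)$, publishing the genotypes of about $\min(n,B)$ people is a rate-optimal release. For bounded $B$ we give closed-form bounds on $\theta(t)$ and show that they are asymptotically sharp.

## 1. Introduction

Epidemiologists study a risk factor in order to predict what would happen if it were changed. Mendelian randomization approaches this question by using genetic variants (SNPs) as instruments. Each SNP moves the exposure by a minute amount, whereas a drug or a public health program moves it by a large amount. Applied studies usually bridge this gap by linear extrapolation.

Zhao, Wang, Hemani, Bowden and Small [23] developed the statistical theory of the two-sample summary-data design. In a linear model where every SNP has a random direct effect on the outcome, they showed that the slope can be estimated consistently when $p\to\infty$ and $p/n^2\to0$. They also supported the design with three informal arguments:

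- Because SNP effects are small, the linear model for summary data should survive nonlinearity, with an average derivative as its slope (their Appendix A.2).
- Summary statistics of different SNPs are almost uncorrelated, so they may be treated as independent (their Section 2.2).
- In simulations, summary data do nearly as well as individual data (their Section 6.2).

The first argument has a troubling side. If the data look linear whatever the truth may be, a good linear fit cannot justify extrapolation. This paper asks whether many weak, pleiotropic instruments carry any information beyond the slope, and whether that information survives the reduction to summary data.

### 1.1. Two-sample MR and the intervention curve

Let $Y(x)$ be the potential outcome at exposure $x$. Our targets are the mean outcome under a shift intervention [9] and its derivatives,
$$
\theta(t)=\mathbb E\,Y(X+t),\qquad \beta_k=\theta^{(k)}(0).
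$$
For a disease, $\beta_0$ is the prevalence. The parameter $\beta_1$ is the average derivative that [23] propose as the meaning of the MR slope. We observe SNPs and exposure in one sample of size $n$, and SNPs and outcome in an independent sample of size $n$.

### 1.2. A motivating example

Suppose the genetic component $G$ of the exposure is approximately $\mathrm N(0,h^2)$. Consider two populations in which the risk of disease given $G=g$ is
$$
\tfrac12\pm0.3\{\cos(g/h)-e^{-1/2}\},\tag{1.1}
$$
and in which $G$ acts only through the exposure. Both have prevalence $1/2$ and slope zero, so a standard analysis would report no effect. Yet shifting the exposure by $2h$ takes the prevalence to $0.24$ in one population and to $0.76$ in the other. We return to this example in Sections 3.4 and 5.2.

### 1.3. Statistical challenges and organization of the paper

Four difficulties arise together. The instruments are weak, all of them may be invalid, exposure and outcome are never observed together, and the outcome data may be available only as summaries.

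Earlier work addresses some of these.

- Linear methods allow many weak or invalid instruments under the InSIDE assumption, that instrument strength is independent of the direct effects [4, 12, 22, 23].
- Control function and stratification methods recover nonlinear effects from valid instruments and joint observations of exposure and outcome [11, 19, 20]. The nonparametric many-weak-instrument theory of [21] also uses valid instruments.
- Li and Guo [14] allow a minority of invalid instruments in a nonlinear outcome model.
- Dai et al. [7] estimate a nonlinear effect from outcome summary statistics, assuming that the same transformation of the exposure enters both structural equations. They remark that their summary statistics do not generally suffice without that assumption.

We know of no earlier minimax theory for nonlinear effects in this design, nor of a lower bound for them that covers every per-SNP summary format. For $p=O(n)$, which contains the regime of the central limit theorems under pleiotropy in [23], our results give the following orders of minimax squared error.

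| Target | Individual data | $B$ bits per SNP |
|---|---|---|
| Slope $\beta_1$ | $1/p$ | $1/p$, once $B$ exceeds a constant |
| $\beta_k$, $k\ge2$ | $1/p$ | $1/p+1/B$ |

Section 2 states the model and proves the identity on which estimation rests. Section 3 treats individual data for all large $n$ and $p$. Section 4 treats summary data. Section 5 gives the bounds that summary data support. Proofs are in the Appendix.

## 2. Statistical model for MR

### 2.1. Nonparametric structural model

Let $Z_1,\dots,Z_p$ be independent allele counts in Hardy–Weinberg equilibrium, standardized to mean $0$ and variance $1$. Their allele frequencies are known and lie in $[c_Z,1-c_Z]$ for a constant $c_Z>0$. The structural equations are
$$
X=G+V,\qquad G=\gamma^TZ,\qquad Y=f(X,Z,U)\in[0,1].\tag{2.1}
$$
The pair $(U,V)$ is independent of $Z$, and the dependence between $U$ and $V$ is unrestricted. So is the dependence of $f$ on $Z$. It may include systematic and idiosyncratic pleiotropy, dominance, epistasis and interactions with the exposure. An unbounded outcome can be studied through the indicators $1\{Y\le y\}$.

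**Assumption 1 (Polygenic exposure and nonparametric InSIDE).** The effects $\gamma_j$ are mutually independent, with
$$
\mathbb E\gamma_j=0,\qquad \sum_j\mathbb E\gamma_j^2=h^2>0,\qquad \mathbb E\gamma_j^4\le L_0/p^2 .
$$
They are drawn once, independently of all other variables, and are shared by the two samples. Neither $f$ nor the law of $(U,V)$ depends on $\gamma$. Also, $\mathbb EV^4\le L_0$.

Assumption 1 replaces the exclusion restriction. It puts the randomness in the exposure effects, while [23] put it in the direct effects. Shift-share designs in econometrics use a similar device [2].

**Assumption 2 (Smoothness).** The function $m(g,z)=\mathbb Ef(g+V,z,U)$ satisfies $|\partial_g^lm|\le L_l$ for all $l\ge1$.

If $V$ has an independent normal component, Assumption 2 holds for every measurable $f$, with suitable $L_l$.

Let $\mathcal P(L)$ be the class of all such models, for fixed $h$, $c_Z$ and $L=(L_0,L_1,\dots)$. We always take $L_0\ge\max(3,h^4)$ and $L_l\ge1$. Write $\mathbb E_Z$ for expectation over $Z$ with $\gamma$ fixed. The target is the curve of the realized population,
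$$
\theta(t)=\mathbb E_Z\,m(G+t,Z).
$$
The risk of an estimator is $\mathbb E\min(1,\text{error}^2)$, where the expectation includes $\gamma$. Minimax risks are taken over $\mathcal P(L)$.

Constants $c,C>0$ may depend on $h,c_Z,L$ and on fixed quantities such as $k$ and $t$, but never on $n$, $p$ or $B$. Minimax statements hold once $n$ and $p$ exceed such a constant. Throughout, $\xi\sim\mathrm N(0,1)$.

### 2.2. From the local argument to the whole curve

For $S\subseteq[p]$, put $\gamma_S=\prod_{j\in S}\gamma_j$, $Z_S=\prod_{j\in S}Z_j$ and $\Gamma_S=\mathbb E[YZ_S\mid\gamma]$. Define
$$
\Psi(s)=\mathbb E\Big[Y\prod_{j=1}^p(1+s\gamma_jZ_j)\,\Big|\,\gamma\Big]=\sum_{k\ge0}\tau_ks^k,\qquad \tau_k=\sum_{|S|=k}\gamma_S\Gamma_S .
$$
This is the mean outcome after reweighting the population towards exposure-raising alleles. Let $\bar m(g)=\mathbb E\,m(g,Z)$.

**Theorem 2.1.** *Under Assumptions 1 and 2, for every $k\ge0$, $T>0$ and $t$,*
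$$
\mathbb E\sup_{|s|\le T}\big|\Psi^{(k)}(s)-h^{2k}\theta^{(k)}(h^2s)\big|^2\le C/p,\tag{2.2}
$$
$$
\mathbb E\big|\theta^{(k)}(t)-\mathbb E\,\bar m^{(k)}(h\xi+t)\big|^2\le C/p.\tag{2.3}
$$

Thus reweighting mimics intervening, whatever the form of the pleiotropy. The case $k=1$, $s=0$ gives $\sum_j\gamma_j\Gamma_j=h^2\beta_1+O_p(p^{-1/2})$. This is a rigorous aggregate version of the local argument in [23].

## 3. Individual data: A reweighting approach

### 3.1. Derivation of the estimator

In the exposure sample, let $D_i=X_iZ_i\in\mathbb R^p$, which has mean $\gamma$. Let $\hat\gamma_S$ be the average of $\prod_{j\in S}D_{\iota(j),j}$ over all injections $\iota:S\to[n]$. Let $\hat h^2$ be the average of $D_i^TD_{i'}$ over $i\ne i'$. Unbiased statistics of this kind are a familiar tool when $p\gg n$ [13].

Using $N\le n$ records of the outcome sample, define
$$
\hat\tau_k=\frac1N\sum_{i=1}^NY_i\sum_{|S|=k}\hat\gamma_SZ_{iS},\qquad
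\hat\beta_k=\frac{k!\,\hat\tau_k}{\hat h^{2k}},\qquad
\hat\theta_K(t)=\sum_{k=0}^K\hat\tau_k\Big(\frac t{\hat h^2}\Big)^k .
$$
We take $N=n$ unless stated otherwise, and set $\hat\beta_k$ ($k\ge1$) and $\hat\theta_K$ to zero if $\hat h^2\le0$. The estimator $\hat\beta_1$ is an equally weighted version of the debiased IVW estimator [22].

Suppose instead that the exposure study reports independent $\hat\gamma_j\sim\mathrm N(\gamma_j,\sigma_{Xj}^2)$ with known $\sigma_{Xj}^2\le C/n$, as in [23]. Then all our upper bounds hold with $\hat\gamma_S=\prod_{j\in S}\hat\gamma_j$ and $\hat h^2=\sum_j(\hat\gamma_j^2-\sigma_{Xj}^2)$. The inner sums become elementary symmetric polynomials, so $\hat\theta_K$ costs $O(npK)$ operations.

### 3.2. Minimax rates

**Theorem 3.1.** *For every $k\ge1$, the minimax risk for $\beta_k$ over $\mathcal P(L)$, with individual data from both samples, satisfies*
$$
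R_k\asymp\min\Big\{1,\ \frac1p+\frac{(1+p/n)^k}{n}\Big\}.
$$
*The estimator $\hat\beta_k$ attains this rate.*

As $n,p\to\infty$, the $k$-th derivative is therefore estimable exactly when $p=o(n^{1+1/k})$. The condition $p=o(n^2)$ of [23] is the first in an infinite sequence of thresholds. Curvature requires $p=o(n^{3/2})$, and the third derivative requires $p=o(n^{4/3})$.

**Theorem 3.2.** *Fix $T>0$ and $t\ne0$, let $n,p\to\infty$, and put $K=\lfloor\log n/\{2\log(2+p/n)\}\rfloor$. The following hold over $\mathcal P(L)$.*

*(a) If $p=O(n)$, the risk of $\hat\theta_K$ in the supremum norm on $[-T,T]$ is $O(1/p)$. The minimax risk for $\theta(t)$ is at least $c/p$.*

*(b) If $\limsup\log p/\log n\le1$, the same risk of $\hat\theta_K$ tends to zero uniformly. Otherwise no estimator of $\theta(t)$ is uniformly consistent.*

### 3.3. The error beyond the threshold

When the curve cannot be estimated, the limiting error is the solution of a polynomial approximation problem. Define
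$$
r_K(u)=\tfrac12\min_{\deg P\le K}\mathbb E\big|e^{u\xi-u^2/2}-P(\xi)\big| .
$$

**Theorem 3.3.** *Fix $t\neq0$. Let $n\to\infty$ and $p=n^{\rho+o(1)}$, where $\rho>1$ and $1/(\rho-1)$ is not an integer. Put $K=\lfloor1/(\rho-1)\rfloor$. For every $L$, the minimax risk for $\theta(t)$ has limit superior at most $r_K(t/h)^2$. For every $0<r<r_K(t/h)$, there is an $L$ for which its limit inferior is at least $r^2$.*

So the worst-case limiting error is a step function of $\rho$, and it can change only at $\rho=2,\frac32,\frac43,\dots$

### 3.4. Example (continued)

The populations in (1.1) have curvature $\beta_2\approx\mp0.18/h^2$, so $\hat\beta_2$ separates them when $p=o(n^{3/2})$. Now let $n^{3/2}\ll p\ll n^2$, with effects $\gamma_j=\pm h/\sqrt p$ and standard normal $V$. The slope is still estimable, but Lemma A.3 shows that no test can separate the two populations.

## 4. Summary data: The information in one SNP at a time

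### 4.1. General summary statistics

One might hope to detect nonlinearity by publishing more about each SNP, such as dominance coefficients, genotype tables or results in subsamples. The following definition covers all such proposals.

Let $\mathcal S$ consist of the full exposure sample and any external randomization. A *release* consists of the outcome vector $\mathbf Y=(Y_1,\dots,Y_n)$ and one discrete message $M_j$ per SNP. The message $M_j$ is an arbitrary function of $(Z_{1j},\dots,Z_{nj})$, $\mathbf Y$ and $\mathcal S$. The analyst sees $(\mathcal S,\mathbf Y,M)$.

The release has *$B$ bits per SNP* if, under every model in the class and for every $j$,
$$
\sum_v\mathbb P(M_j=v\mid\gamma,\mathcal S,\mathbf Y)^{1/2}\le2^{B/2}.\tag{4.1}
$$
This holds whenever $M_j$ takes at most $2^B$ values. It also holds with bounded $B$ when $M_j$ is an integer with bounded conditional variance. To see this, apply the Cauchy–Schwarz inequality with weights $1+(v-\mu)^2$, where $\mu$ is the conditional mean. In particular, the marginal score statistic rounded to a fixed number of decimals has bounded $B$.

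### 4.2. Independence across SNPs

Small pairwise correlations do not imply that $p$ statistics are jointly close to independent. The next theorem controls their joint law. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Theorem 4.1.** *Let the SNPs be as in Section 2.1. Let $Y$ be binary, with $F(z)=\mathbb P(Y=1\mid Z=z)\in[c_0,1-c_0]$ for some $c_0>0$. Condition on $\mathbf Y$ and $\mathcal S$, and suppose (4.1) holds. Let $P_M$ be the joint law of the messages, and $Q_M$ the product of its marginals. There are $C,a_0>0$, depending only on $c_0$ and $c_Z$, such that the following hold for all $n$ and $p$.*

*(a) $\mathrm{KL}(P_M\|Q_M)\le C\,B\,\mathrm{Var}F(Z)$.*

*(b) If, for each $j$, changing $z_j$ changes $F$ by at most $a_j\le a_0$, then*
$$
\mathrm{KL}(Q_M\|P_M)\le\exp\Big(C2^{B/2}\sum_ja_j^2\Big)-1 .
$$

Part (a) bounds the total dependence in a genome-wide scan by the number of bits per SNP times the heritability. It holds for any genetic architecture. For bounded $B$, a consistency result proved for independent messages with the same marginals therefore remains true for the actual messages.

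The proof of (a) uses a strong data processing inequality and its standard tensorization [17]. Such inequalities were applied to correlation and covariance estimation under communication constraints in [10, 18]. The new point is that the contraction coefficients of all $p$ SNPs have a bounded sum. The bound thus involves $B$ rather than the total communication $pB$. Part (b) needs a different argument.

### 4.3. Minimax rates

Let $R_k^B$ be the minimax risk for $\beta_k$ when both the $B$-bit release and the estimator are chosen optimally.

**Theorem 4.2.** *The following hold over $\mathcal P(L)$.*

*(a) There is a constant $B_0$, depending only on $c_Z$, such that $R_1^B\asymp R_1$ for all $B\ge B_0$.*

*(b) For every $k\ge2$ and $B\ge2$,*
$$
c\Big(R_k+\frac1B\Big)\le R_k^B\le C\Big\{\frac1p+\frac{(1+p/n)^k}{\min(n,B)}\Big\}.
$$
*The upper bound is attained by releasing the genotypes of $\min(n,\lfloor B/2\rfloor)$ people. If $p=O(n)$, then $R_k^B\asymp1/p+1/B$.*

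Part (a) confirms, at the level of rates, the simulation finding of [23]. Part (b) shows that it is special to the slope. Its lower bound $c/B$ holds for every $n$, even when $\gamma$ is known.

## 5. Summary data: Sharp bounds on the effect of an intervention

### 5.1. The bounds

Let $\Phi$ be the standard normal distribution function. Take a prevalence $\pi\in(0,1)$ and a slope $\beta$ with $|h\beta|<\Phi'(\Phi^{-1}(\pi))$. By sliding an interval of normal probability $\pi$ along the line, we find unique $x_1<x_2$ with
$$
\Phi(x_2)-\Phi(x_1)=\pi,\qquad\Phi'(x_1)-\Phi'(x_2)=h\beta .
$$
Define
$$
\theta^-(t;\pi,\beta)=\Phi(x_2-t/h)-\Phi(x_1-t/h),\qquad
\theta^+(t;\pi,\beta)=1-\theta^-(t;1-\pi,-\beta).
$$

**Theorem 5.1.** *Fix such $(\pi,\beta)$, a shift $t\ne0$ and $B<\infty$. Let $p\to\infty$, with $n$ arbitrary.*

*(a) Along any sequence in $\mathcal P(L)$ with $(\beta_0,\beta_1)\to(\pi,\beta)$ in probability,*
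$$
\theta^--o_p(1)\le\theta(t)\le\theta^++o_p(1).
$$

*(b) For any $\vartheta_0,\vartheta_1\in(\theta^-,\theta^+)$, there are an $L$ and two sequences of priors on $\mathcal P(L)$ with the following properties. Under prior $i$, $(\beta_0,\beta_1,\theta(t))\to(\pi,\beta,\vartheta_i)$ in probability. For every $B$-bit release, the two laws of $(\gamma,\mathcal S,\mathbf Y,M)$ are mutually contiguous.*

Hence no summary format of bounded size can consistently distinguish any two values inside the bounds.

### 5.2. Example (continued)

For $\pi=1/2$ and $\beta=0$ we have $x_2=-x_1\approx0.674$. The bounds are approximately $[0.33,0.67]$ at $t=h$ and $[0.09,0.91]$ at $t=2h$. Without a shape restriction, a precisely estimated null slope says little about an intervention of that size.

## 6. Discussion

Under Assumptions 1 and 2, with $p\to\infty$ and $p=O(n)$, two unlinked samples determine the whole intervention curve even if every instrument is invalid. Per-SNP summaries of bounded size determine the prevalence and the slope, and leave the curve within the bounds of Section 5.

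Individual records need not leave a biobank for this loss to be avoided. Given the estimated exposure effects, the custodian can compute $\hat\tau_0,\dots,\hat\tau_K$ and publish these $O(\log n)$ numbers. What matters is that SNPs are combined within each person before averaging over people.

The results have several limitations.

1. Assumption 1 rules out pleiotropy that is correlated with the exposure effects. Equation (2.1) also requires the genetic effect on the exposure to be the same for everyone.
2. We assume independent SNPs and no population stratification. Mixed-model statistics use other SNPs, so they are not releases in the sense of Section 4.1.
3. The two bounds in Theorem 4.2(b) need not match when $p\gg n$ and $1\ll B\ll n$. We have not determined the rate there.
4. We prove rates and bounds, and do not construct confidence intervals.

## References

1. Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.
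2. Borusyak, K., Hull, P. and Jaravel, X. (2022). Quasi-experimental shift-share research designs. *Rev. Econ. Stud.* 89.
3. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.
4. Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiol.* 44.
5. Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.
6. Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
7. Dai, B., Li, C., Xue, H., Pan, W. and Shen, X. (2022). Inference of nonlinear causal effects with GWAS summary data. arXiv:2209.08889.
8. Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
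9. Díaz Muñoz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68.
10. Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
11. Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.
12. Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). Identification and inference with many invalid instruments. *J. Bus. Econ. Statist.* 33.
13. Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
14. Li, S. and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.
15. McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
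16. O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.
17. Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
18. Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
19. Staley, J. R. and Burgess, S. (2017). Semiparametric methods for estimation of a nonlinear exposure-outcome relationship using instrumental variables with application to Mendelian randomization. *Genet. Epidemiol.* 41.
20. Tian, H., Mason, A. M., Liu, C. and Burgess, S. (2023). Relaxing parametric assumptions for non-linear Mendelian randomization using a doubly-ranked stratification method. *PLoS Genet.* 19.
21. van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
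22. Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann. Statist.* 49.
23. Zhao, Q., Wang, J., Hemani, G., Bowden, J. and Small, D. S. (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Ann. Statist.* 48. arXiv:1801.09652.

## Appendix A: Proofs

### A.1. Proof of Theorem 2.1

The supremum of a function on an interval is controlled by the $L^2$ norms of the function and its derivative. So it suffices to prove (2.2) for every $k$ at each fixed $s$, uniformly in $|s|\le T$. We bound means and variances separately.

*Means.* Fix $z$ and drop it from $m$. Put $g_j=\gamma_jz_j$ and $\sigma_j^2=\mathbb Eg_j^2$. Then $\sigma_j^2\le C/p$ and $\mathbb E|g_j|^3\le Cp^{-3/2}$. Following Lindeberg's replacement method, let
$$
H_j(s)=\mathbb E\Big[m\Big(G+s\sum_{l\le j}\sigma_l^2\Big)\prod_{l>j}(1+sg_l)\Big].
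$$
Integrating out $g_j$ first gives
$$
H_{j-1}(s)-H_j(s)=\mathbb E\Big[\chi_j\Big(G-g_j+s\sum_{l<j}\sigma_l^2,\ s\Big)\prod_{l>j}(1+sg_l)\Big],
$$
where
$$
\begin{aligned}
\chi_j(x,s)&=\mathbb E\big[(1+sg_j)m(x+g_j)-m(x+g_j+s\sigma_j^2)\big]\\
&=s\,\mathbb E\big[g_jm(x+g_j)-\sigma_j^2m'(x)\big]-\sigma_j^2\int_0^s\mathbb E\big[m'(x+g_j+v\sigma_j^2)-m'(x)\big]\,dv .
\end{aligned}
$$
By Taylor's theorem, $\chi_j$ and each of its partial derivatives are $O(p^{-3/2})$, uniformly in $x$ and $|s|\le T$.

For complex $s$, any product of the factors $1+sg_l$ has second absolute moment at most $e^{C|s|^2}$. By Cauchy's formula, its derivatives in $s$ are also bounded in $L^2$. Leibniz's rule and summation over $j$ now give $H_0^{(k)}-H_p^{(k)}=O(p^{-1/2})$.

Next average over $z$. The quantity $\sigma^2(Z)=\sum_j\sigma_j^2$ is bounded and has mean $h^2$ and variance $O(1/p)$. Hence
$$
\mathbb E\Psi^{(k)}(s)=h^{2k}\,\mathbb E\theta^{(k)}(h^2s)+O(p^{-1/2}).
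$$
For fixed $z$, the usual Lindeberg bound replaces $G$ by $\sigma(z)\xi$ in $\mathbb E\,\partial_g^km(G+t,z)$, with error $O(p^{-1/2})$. Therefore $\mathbb E\theta^{(k)}(t)=\mathbb E\bar m^{(k)}(h\xi+t)+O(p^{-1/2})$.

*Variances.* Let $u(g,z)$ be bounded, with two bounded derivatives in $g$, and let $s$ lie in a bounded subset of $\mathbb C$. Put
$$
R=\prod_l(1+s\gamma_lZ_l),\qquad A=\mathbb E_Z[u(G,Z)R],\qquad J=(\partial_gu+su)(G,Z)\,R .
$$
A superscript $j$ means that $\gamma_j$ is set to zero. Taylor's theorem gives
$$
A-A^j=\gamma_j\mathbb E_Z[Z_jJ^j]+O(\gamma_j^2\,\mathbb E_Z|R^j|),\qquad|J-J^j|\le C|\gamma_j||R^j| .
$$
The variables $J^j$ and $R^j$ are independent of $\gamma_j$. The Efron–Stein inequality, followed by Bessel's inequality, yields
$$
\mathrm{Var}A\le\sum_j\mathbb E|A-A^j|^2\le\frac Cp\Big(1+\mathbb E\sum_j|\mathbb E_Z[Z_jJ]|^2\Big)\le\frac Cp\big(1+\mathbb E|J|^2\big)\le\frac Cp .
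$$
Taking $u=m$ and applying Cauchy's formula bounds the variance of $\Psi^{(k)}(s)$. Taking $s=0$ and $u=\partial_g^km(\cdot+t,\cdot)$ bounds the variance of $\theta^{(k)}(t)$. ∎

### A.2. Upper bounds in Theorems 3.1 and 3.2

**Lemma A.1.** *If $\|\gamma\|^2\le2h^2$ and $0\le k\le n$, then*
$$
\mathbb E[(\hat\tau_k-\tau_k)^2\mid\gamma]\le\frac{\{C(1+p/n)\}^k}{k!\,N},
$$
*where $C$ does not depend on $k$.*

*Proof.* Condition on $\gamma$. By the Cauchy–Schwarz inequality and the fourth moment bounds, $\mathrm{Cov}(D_i)\preceq\sigma^2I$ for a constant $\sigma$. Define $\epsilon_A$ like $\hat\gamma_A$, with $D_i-\gamma$ in place of $D_i$. Then $\hat\gamma_S=\sum_{A\subseteq S}\gamma_{S\setminus A}\epsilon_A$.

Given coefficients $(c_A)_{|A|=l}$, let $\mathsf T$ be the symmetric $l$-linear form with entry $c_{\{j_1,\dots,j_l\}}$ at distinct indices and zero elsewhere. With $(n)_l=n!/(n-l)!$,
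$$
\sum_{|A|=l}c_A\epsilon_A=\frac1{(n)_l}\sum_{i_1<\dots<i_l}\mathsf T(D_{i_1}-\gamma,\dots,D_{i_l}-\gamma).
$$
Terms with different sets of records are uncorrelated, including terms with different $l$. Each has second moment at most $\sigma^{2l}\,l!\sum_Ac_A^2$. Since $(n)_l\ge(n/e)^l$, we obtain, with $\kappa=e\sigma^2$,
$$
\mathbb E\Big(\sum_Ac_A\epsilon_A\Big)^2\le\sum_A(\kappa/n)^{|A|}c_A^2 .\tag{A.1}
$$
The same inequality is immediate for independent normal $\hat\gamma_j$.

Given the exposure sample, $\hat\tau_k$ has variance at most $N^{-1}\sum_{|S|=k}\hat\gamma_S^2$. By (A.1), $\mathbb E\hat\gamma_S^2\le\prod_{j\in S}(\gamma_j^2+\kappa/n)$. So the expected conditional variance is at most $(2h^2+\kappa p/n)^k/(k!N)$.

The conditional mean is $\sum_{|S|=k}\hat\gamma_S\Gamma_S$, which has expectation $\tau_k$. By (A.1), the Cauchy–Schwarz inequality and $\sum_S\Gamma_S^2\le1$, its variance is at most
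$$
\sum_{l=1}^k\Big(\frac\kappa n\Big)^l\sum_{|A|=l}\Big(\sum_{S\supseteq A,\,|S|=k}\gamma_{S\setminus A}\Gamma_S\Big)^2
\le\sum_{l=1}^k\Big(\frac\kappa n\Big)^l\binom kl\frac{(2h^2)^{k-l}}{(k-l)!}
\le\frac kn\cdot\frac{(\kappa+2h^2)^k}{k!}.
$$
The last step uses $1/(k-l)!\le k^l/k!$ and $k\le n$. ∎

On the event $\|\gamma\|^2\le2h^2$, the statistic $\hat h^2$ has conditional mean $\|\gamma\|^2$ and conditional variance $O(1/n+p/n^2)$. Also, $\mathrm{Var}\|\gamma\|^2\le L_0/p$. At a cost of $C(1/p+1/n+p/n^2)$ in risk, we may therefore assume that $\|\gamma\|^2\le2h^2$ and $|\hat h^2-h^2|\le h^2/2$.

Lemma A.1 and (2.2) at $s=0$ then give
$$
\text{risk of }\hat\beta_k\ \le\ C\{1/p+(1+p/n)^k/N\}.\tag{A.2}
$$

For the curve, put $\hat s=t/\hat h^2$. Then
$$
|\hat\theta_K(t)-\theta(t)|\le\sum_{k\le K}|\hat s|^k|\hat\tau_k-\tau_k|+\sum_{k>K}|\hat s|^k|\tau_k|+|\Psi(\hat s)-\theta(h^2\hat s)|+L_1|h^2\hat s-t| .
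$$
Here $|\hat s|\le2T/h^2$ and $\tau_k^2\le\|\gamma\|^{2k}/k!$. Apply the Cauchy–Schwarz inequality with weights $2^{-k}$. The risk in the supremum norm is at most
$$
C\Big\{\frac1p+\frac{1+p/n}n+\frac1n\sum_{k\le K}\frac{C^k(1+p/n)^k}{k!}+\frac{C^K}{K!}\Big\}.
$$
If $p=O(n)$, the sum is bounded and $K\asymp\log n$, so this is $O(1/p)$. If $p\le n^{1+o(1)}$, the sum is $O(\sqrt n)$ and $K\to\infty$, so it tends to zero. ∎

### A.3. Least favorable models

In all lower bounds, the $\gamma_j$ are independent and uniform on $\{\pm h/\sqrt p\}$, and $V\sim\mathrm N(0,1)$. Any $[0,1]$-valued $m$ can be realized with a binary outcome. Take $U=(V,U')$ with $U'$ an independent uniform variable, and set $f(x,z,U)=1\{U'\le m(x-V,z)\}$. So it is enough to specify $m$.

For a bounded function $\varphi$ and a fixed $t\neq0$, define
$$
b_d(\varphi)=h^{-d}\,\mathbb E[\varphi(h\xi)\mathrm{He}_d(\xi)],\qquad
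b_*(\varphi)=\mathbb E\varphi(h\xi+t)=\mathbb E[\varphi(h\xi)e^{u\xi-u^2/2}],
$$
where $u=t/h$ and $\mathrm{He}_d$ is the monic Hermite polynomial. For smooth $\varphi$, Gaussian integration by parts gives $b_d(\varphi)=\mathbb E\varphi^{(d)}(h\xi)$. This identity is classical in single-index models, as is the use of links with vanishing low-order Hermite coefficients [5, 8].

A *trigonometric polynomial* is a real-valued finite linear combination of functions $e^{i\omega g}$. We call it *mild* if its frequencies lie in $[-1,1]$ and its absolute coefficients sum to at most $1/2$. A mild polynomial and all its derivatives are bounded by $1/2$.

**Lemma A.2.** *Fix finitely many of the functionals $b_*,b_0,b_1,\dots$*

*(i) There is a mild $\varphi$ at which any chosen one of them is nonzero and the others vanish.*

*(ii) If $\psi$ is measurable and $\sup|\psi|<1$, some trigonometric polynomial $\varphi$ with $\sup|\varphi|<1$ gives them the same values as $\psi$ does.*

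*(iii) For each trigonometric polynomial $\varphi$, uniformly in $\gamma\in\{\pm h/\sqrt p\}^p$,*
$$
\mathbb E_Z\Big|\varphi(G)-\sum_db_d(\varphi)\sum_{|S|=d}\gamma_SZ_S\Big|^2\le C/p .
$$

*Proof.* At $e^{i\omega g}$ the functionals equal $e^{i\omega t-\omega^2h^2/2}$ and $(i\omega)^de^{-\omega^2h^2/2}$. These are linearly independent functions of $\omega\in[-1,1]$. Rescaling proves (i).

For (ii), extend $\psi$ periodically from a long interval and take Fejér means. They are bounded by $\sup|\psi|$ and approximate $\psi$ in $L^2(\mathrm N(0,h^2))$. The functionals are continuous in that norm. By (i), the remaining discrepancies can be removed by a uniformly small correction.

For (iii) we use McLeish's product [15]. Expanding the logarithm gives
$$
\prod_j(1+i\omega\gamma_jZ_j)=\exp\Big\{i\omega G+\frac{\omega^2h^2}{2}\cdot\frac{\|Z\|^2}p+O(p^{-1/2})\Big\}.
$$
The ratio $\|Z\|^2/p$ is bounded, with mean $1$ and variance $O(1/p)$. This proves the claim for $e^{i\omega g}$, and linearity gives the rest. ∎

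Applying (iii) to derivatives and translates of $\varphi$ gives, uniformly in $\gamma$,
$$
\mathbb E_Z\varphi^{(k)}(G)=b_k(\varphi)+O(p^{-1/2}),\qquad\mathbb E_Z\varphi(G+t)=b_*(\varphi)+O(p^{-1/2}).\tag{A.3}
$$

**Lemma A.3.** *Let $k\ge1$. Let $\varphi$ be a trigonometric polynomial with $\sup|\varphi|<1$ and $b_d(\varphi)=0$ for $d<k$. For $|\delta|\le1$, let $P_\delta$ be the law of the two full samples under $m=\{1+\delta\varphi(g)\}/2$. Then*
$$
\mathrm{KL}(P_\delta\|P_0)\le Cn\delta^2\min\{1,\ (n/p)^k+1/p\}.
$$

*Proof.* Let $\mathcal D_i$ consist of the exposure sample and the first $i-1$ outcome records. The exposure sample has the same law for every $\delta$, and under $P_0$ the outcomes are independent fair coins. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(P_\delta\|P_0)\le\delta^2\sum_{i=1}^n\mathbb E\big(\mathbb E[\varphi(\gamma^TZ)\mid\mathcal D_i,Z]\big)^2,
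$$
where $Z$ is a fresh genotype. Each summand is at most $1$.

Fix $i$. Let $\ell$ be the posterior density of the signs of $\gamma$ with respect to the uniform law. Let $w_d$ be the sum of its squared Fourier–Walsh coefficients of degree $d$. If $\Omega\ge1$ bounds the frequencies of $\varphi$, then $|b_d(\varphi)|\le C\Omega^d$. By Lemma A.2(iii), Jensen's inequality and orthonormality of the $Z_S$, the summand is at most
$$
\frac Cp+C\,\mathbb E\sum_{d\ge k}\Big(\frac{\Omega^2h^2}p\Big)^dw_d .\tag{A.4}
$$

The hypercontractive inequality [1, 16] states that $\sum_d\epsilon^dw_d\le\|\ell\|_{1+\epsilon}^2$ for $0\le\epsilon\le1$. Take $\epsilon=1/\Lambda$ with $\Lambda=\max(1,\log\|\ell\|_\infty)$. Since $\ell$ has mean one, the right side is at most $e^2$.

Put $x=\Omega^2h^2\Lambda/p$. If $x\le1$, the sum in (A.4) is at most $e^2x^k$. If $x>1$, use $w_d\le\binom pd$ to bound it by $e^{\Omega^2h^2}\le Cx^k$.

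It remains to show that $\mathbb E\Lambda^k\le Cn^k$. After dropping factors free of $\gamma$, the likelihood of $\mathcal D_i$ is at most $1$. Each outcome probability is bounded below by a constant. Jensen's inequality for the prior average of the likelihood therefore gives
$$
\log\|\ell\|_\infty\le\tfrac12\sum_{l=1}^nX_l^2+Cn .
$$
The $X_l$ have bounded moments of every order, which completes the proof. ∎

### A.4. Lower bounds in Theorems 3.1 and 3.2

*The sampling term.* Choose a mild $\varphi$ with $b_0=\dots=b_{k-1}=0$ and $b_k\ne0$. Take $\delta^2=c\min\{1,(1+p/n)^k/n\}$.

For small $c$, Lemma A.3 and Pinsker's inequality put $P_\delta$ within total variation distance $1/2$ of $P_0$. Here we use the first term of the minimum in the lemma when $p\le n$, and the second when $p>n$. Under $P_0$ we have $\beta_k=0$. Under $P_\delta$, (A.3) gives $|\beta_k|\ge c'\delta$. Le Cam's two-point argument yields $R_k\ge c''\delta^2$.

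*The pleiotropy term.* Draw $\alpha\sim\mathrm N(0,I/p)$ independently of $\gamma$, and let
$$
m(g,z)=\tfrac12+\tfrac14\cos(\alpha^Tz+\omega g-\psi),\qquad\omega\in\{1,1-\delta\},\quad\delta=c/\sqrt p .
$$
For each $\alpha$ this model lies in $\mathcal P(L)$. The law of the data depends only on $(\gamma,\eta)$, where $\eta=\alpha+\omega\gamma$. The two laws of $(\gamma,\eta)$ have divergence $p\delta^2h^2/2$. For small $c$ we can therefore couple them so that $(\gamma,\eta)$ and the data coincide with probability at least $3/4$.

With probability tending to one, $\|\eta\|$ is bounded and $\mathbb E_Z\cos(\eta^TZ)=e^{-\|\eta\|^2/2}+o(1)\ge c'$. The choice $\psi=k\pi/2$ gives
$$
\beta_k=\tfrac14\omega^k\,\mathbb E_Z\cos(\eta^TZ).
$$
The choice $\psi=t+\pi/2$ gives
$$
\theta(t)=\tfrac12+\tfrac14\mathbb E_Z\sin\{\eta^TZ+(\omega-1)t\}.
$$
In either case, with probability at least $1/2$, the data coincide while the two targets differ by at least a constant times $\delta$. So both minimax risks are at least $c/p$.

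*Inconsistency.* Suppose $p\ge n^\rho$ along a subsequence, for some $\rho>1$. Choose $k>1/(\rho-1)$ and a mild $\varphi$ with $b_0=\dots=b_{k-1}=0$ and $b_*\ne0$. Lemma A.3 gives $\mathrm{KL}(P_1\|P_0)\to0$. By (A.3), the limits of $\theta(t)$ under the two models differ. ∎

### A.5. Proof of Theorem 3.3

Let $P=\sum_{k\le K}c_k\mathrm{He}_k$ attain $r_K(u)$, where $u=t/h$. Put $D(x)=e^{ux-u^2/2}-P(x)$. By (2.3),
$$
\theta(t)-\sum_{k\le K}c_kh^k\beta_k-\tfrac12\mathbb ED(\xi)=\mathbb E\big[\{\bar m(h\xi)-\tfrac12\}D(\xi)\big]+o_p(1),
$$
uniformly over $\mathcal P(L)$. The expectation on the right is at most $r_K(u)$ in absolute value. The sample mean estimates $\beta_0$, and Theorem 3.1 gives uniformly consistent estimators of $\beta_1,\dots,\beta_K$. This proves the upper bound.

The lower bound uses the duality between approximation and moment matching, as in [6]. By the Hahn–Banach theorem in $L^1$, there is a function $\psi$ with $|\psi|\le1$, $b_0(\psi)=\dots=b_K(\psi)=0$ and $b_*(\psi)=2r_K(u)$. Apply Lemma A.2(ii) to $r\psi/r_K(u)$. We obtain $\varphi$ with the same vanishing coefficients and $b_*(\varphi)=2r$.

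The models $(1\pm\varphi)/2$ belong to $\mathcal P(L)$ for a suitable $L$, and their targets converge to $1/2\pm r$. Since $(K+1)(\rho-1)>1$, Lemma A.3 with $k=K+1$ shows that both laws are within $o(1)$ of $P_0$ in total variation. The average of the two risks of any estimator is thus at least $r^2-o(1)$. ∎

### A.6. Proof of Theorem 4.1

All laws in this proof are conditional on $\mathbf Y$ and $\mathcal S$. For a fixed $j$, write $\zeta_i=Z_{ij}$, $W_i=(Z_{i1},\dots,Z_{i,j-1})$ and $W=(W_1,\dots,W_n)$. The pairs $(\zeta_i,W_i)$ are independent across $i$. Each value of $\zeta_i$ has probability at least $\kappa=c_0c_Z^2$. We write $I$ for mutual information and $H$ for entropy.

**Part (a).** Consider a Markov chain $T\to\zeta_i\to W_i$. Let $\mu$ be the law of $\zeta_i$, and let $\mu_T$ and $\mu_w$ be its conditional laws given $T$ and given $W_i=w$. Then
$$
\frac{\mathbb P(W_i=w\mid T)}{\mathbb P(W_i=w)}-1=\sum_z\frac{\{\mu_T(z)-\mu(z)\}\{\mu_w(z)-\mu(z)\}}{\mu(z)} .
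$$
The square of this expression is at most $\chi^2(\mu_T\|\mu)\,\chi^2(\mu_w\|\mu)$. Pinsker's inequality gives $\chi^2(\cdot\|\mu)\le\mathrm{KL}(\cdot\|\mu)/\kappa$. Averaging and using $\mathrm{KL}\le\chi^2$, we obtain
$$
I(T;W_i)\le\eta_j\,I(T;\zeta_i),\qquad\eta_j=\kappa^{-2}\sum_{y\in\{0,1\}}I(Z_j;Z_{<j}\mid Y=y).
$$

Apply this with $T=(M_j,W_{<i})$. Given $\zeta_{<i}$, the vector $W_{<i}$ is independent of $(M_j,\zeta_i)$. Hence
$$
I(M_j;W)=\sum_iI(M_j,W_{<i};W_i)\le\eta_j\sum_iI(M_j,\zeta_{<i};\zeta_i)=\eta_jH(M_j).
$$
By (4.1) and Jensen's inequality, $H(M_j)\le B\log2$. The earlier messages are functions of $W$, so
$$
\mathrm{KL}(P_M\|Q_M)=\sum_jI(M_j;M_{<j})\le B\log2\sum_j\eta_j .
$$

Finally, $\sum_jI(Z_j;Z_{<j}\mid Y=y)$ is the smallest divergence of $P_{Z\mid Y=y}$ from a product measure. It is therefore at most $\chi^2(P_{Z\mid Y=y}\|P_Z)\le\mathrm{Var}F(Z)/c_0^2$. This proves (a).

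**Part (b).** Put $a=a_j/c_0$. We may assume that $a$ is positive, and we can make it small by the choice of $a_0$. For each possible value $v$ of $M_j$, define
$$
q_v(w)=\mathbb P(M_j=v\mid W=w),\qquad\bar q_v=\mathbb Eq_v(W),
$$
$$
y_v(w)=\sqrt{1-\log q_v(w)},\qquad x_v=\sqrt{1-\log\bar q_v}.
$$

*Step 1: concentration of $y_v$.* Given $W=w$, the $\zeta_i$ are independent. The law of each has density in $[1-a,1+a]$ with respect to the population law of $Z_j$. Changing row $i$ of $w$ to obtain $w'$ therefore multiplies the law of $\zeta_i$ by $1+\epsilon$, where $|\epsilon|\le3a$ and $\mathbb E[\epsilon(\zeta_i)\mid W=w]=0$. Consequently,
$$
q_v(w')/q_v(w)-1=\mathbb E[\epsilon(\zeta_i)\mid M_j=v,W=w].
$$

Let $d_i$ be the divergence of the law of $\zeta_i$ given $(M_j=v,W=w)$ from its law given $W=w$. By Pinsker's inequality, the square of the last display is at most $18a^2d_i$. Superadditivity of divergence from a product measure gives $\sum_id_i\le-\log q_v(w)$.

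Now use $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, and $|y_v(w')-y_v(w)|\le|\log\{q_v(w')/q_v(w)\}|/y_v(w)$. This yields
$$
\sum_i\max_{w_i'}|y_v(w')-y_v(w)|^2\le72a^2\quad\text{for every }w .
$$
By [3, Theorem 6.7], a function of independent variables that satisfies such a bound with constant $\nu$ deviates from its mean by more than $s$, in either given direction, with probability at most $e^{-s^2/(2\nu)}$. Thus, with $\bar y_v=\mathbb Ey_v(W)$,
$$
\mathbb P(|y_v-\bar y_v|>as)\le2e^{-s^2/144}.\tag{A.5}
$$

*Step 2: simultaneous control.* We have $e^{-x_v^2}=\mathbb Ee^{-y_v^2}$. Jensen's inequality and (A.5) give $x_v^2\le\bar y_v^2+Ca^2$. In the other direction, $y_v^2\ge\bar y_v^2+2\bar y_v(y_v-\bar y_v)$, and the sub-Gaussian bound (A.5) gives $x_v^2\ge(1-Ca^2)\bar y_v^2$. As $x_v\ge1$, it follows that $|\bar y_v-x_v|\le C_0ax_v$.

Put $C_1=C_0+12$ and
$$
\Delta(w)=\max_v\big(|y_v(w)-x_v|/a-C_1x_v\big)_+ .
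$$
Since $\sum_ve^{-x_v^2}=1/e$, a union bound gives $\mathbb P(\Delta>s)\le e^{-s^2/144}$. Hence $\mathbb Ee^{\Delta^2/288}\le2$.

*Step 3: a pointwise bound.* We claim that
$$
\mathrm{KL}(\bar q\,\|\,q(w))\le C2^{B/2}a^2\{1+\Delta(w)^2\}.\tag{A.6}
$$
We may assume $C_1a\le1/10$.

If $a\Delta>1$, the left side is at most $\sum_v\bar q_vy_v^2\le C\sum_v\bar q_v(x_v^2+a^2\Delta^2)$. Since $\bar q_vx_v^2\le C\bar q_v^{1/2}$, the claim follows from (4.1).

If $a\Delta\le1$, then $0.9x_v-1\le y_v\le1.1x_v+1$. This gives $q_v\le C\bar q_v^{2/3}$ and $|\log(q_v/\bar q_v)|\le Ca(1+\Delta)x_v^2$. Therefore
$$
\begin{aligned}
\mathrm{KL}(\bar q\|q)&=\sum_v\Big(\bar q_v\log\frac{\bar q_v}{q_v}-\bar q_v+q_v\Big)
\le\frac12\sum_v\max(q_v,\bar q_v)\log^2\frac{q_v}{\bar q_v}\\
&\le Ca^2(1+\Delta^2)\sum_v\bar q_v^{2/3}x_v^4 .
\end{aligned}
$$
As $\bar q_v^{2/3}x_v^4\le C\bar q_v^{1/2}$, the claim follows again.

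*Step 4: change of measure.* Build a law $\tilde P$ for the genotype matrix one column at a time. At stage $j$, draw $M_j$ from $\bar q$, independently of the past. Then draw column $j$ from its true conditional law given $(M_j,W)$. Under $\tilde P$ the messages have law $Q_M$.

Let $K_j$ be the divergence of $\tilde P$ from the true law on the first $j$ columns. The entropy inequality and Step 2 give $\mathbb E_{\tilde P}\Delta^2\le288(K_{j-1}+\log2)$. By the chain rule and (A.6),
$$
K_j=K_{j-1}+\mathbb E_{\tilde P}\,\mathrm{KL}(\bar q\,\|\,q(W))\le K_{j-1}+C2^{B/2}a_j^2(1+K_{j-1}).
$$
Since $K_0=0$, we get $1+K_p\le\exp(C2^{B/2}\sum_ja_j^2)$. Data processing gives $\mathrm{KL}(Q_M\|P_M)\le K_p$. ∎

### A.7. Proof of Theorem 4.2

*Upper bounds.* For (a), release $M_j=\lfloor n^{-1/2}\sum_iY_iZ_{ij}+E_j\rfloor$, where the $E_j$ are external independent uniform variables on $[0,1]$. Given $(\gamma,\mathcal S,\mathbf Y)$, the variance of $M_j$ is bounded. So (4.1) holds with a constant $B_0$.

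Given the two samples, the rounding errors are independent and centered. Using $M_j/\sqrt n$ in place of $n^{-1}\sum_iY_iZ_{ij}$ therefore adds at most $n^{-1}\sum_j\mathbb E\hat\gamma_j^2\le C(1+p/n)/n$ to the bound in Lemma A.1. Since $R_k^B\ge R_k$ always, this proves (a).

For (b), the genotypes of $N=\min(n,\lfloor B/2\rfloor)$ people at one SNP take $3^N\le2^B$ values. Apply (A.2).

For the lower bound we construct systematic pleiotropy that hides what nonlinearity remains in the single-SNP tables.

*Construction.* Let $\mathbf e(z)\in\mathbb R^{2p+1}$ consist of the constant $1$ and, for each SNP, an orthonormal basis of the centered functions of $z_j$. Its entries are bounded, and $\mathbb E(v^T\mathbf e)^4\le C\|v\|^4$ for all $v$. For a risk function $F$, the vector $\Pi(F)=\mathbb E_Z[F\mathbf e]$ determines the law of every pair $(Z_j,Y)$.

The map $S(\lambda)=\mathbb E[\sin(\lambda^T\mathbf e)\mathbf e]$ satisfies $S(0)=0$ and $\|I-\nabla S(\lambda)\|\le C\|\lambda\|^2$. Take a small constant $r>0$. For $\|\alpha\|\le r$, the map $\lambda\mapsto\alpha+\lambda-S(\lambda)$ is then a contraction of the ball of radius $2\|\alpha\|$. Its fixed point $\lambda(\alpha)$ is continuous in $\alpha$.

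Set $A_\alpha(z)=\sin\{\lambda(\alpha)^T\mathbf e(z)\}$ for $\|\alpha\|\le r$, so that $|A_\alpha|\le1$ and $\Pi(A_\alpha)=\alpha$. Set $A_\alpha=0$ otherwise. Draw
$$
\alpha\sim\mathrm N\Big(0,\frac{r^2}{4(2p+1)}I\Big)
$$
independently of $\gamma$. Then $\mathbb P(\|\alpha\|>r)\to0$ as $p\to\infty$.

Let $m_0,m_1$ be trigonometric polynomials with values in $[2\varepsilon,1-2\varepsilon]$, and with the same $b_0$ and the same $b_1$. Prior $i$ is given by
$$
m(g,z)=m_i(g)+\varepsilon A_\alpha(z).\tag{A.7}
$$
Let $P^i$ be the resulting law of $(\gamma,\mathcal S,\mathbf Y,M)$. Define $Q^i$ in the same way, except that the messages are drawn independently from their marginals given $(\alpha,\gamma,\mathcal S,\mathbf Y)$.

Under $Q^i$, the data are generated from $(\gamma,\Pi(F))$ by a Markov kernel that does not depend on $i$. We extend this kernel arbitrarily to values of $\Pi$ that cannot occur. On the event $\|\alpha\|\le r$,
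$$
\Pi(F)=\Pi(m_i(G))+\varepsilon\alpha .
$$
Given $\gamma$, the right side is normal. So $Q^i$ is within total variation distance $\mathbb P(\|\alpha\|>r)$ of a law $\tilde Q^i$, where, in both orders,
$$
\mathrm{KL}(\tilde Q^i\|\tilde Q^{1-i})\le\frac{Cp}{\varepsilon^2r^2}\max_\gamma\big\|\Pi\big((m_1-m_0)(G)\big)\big\|^2 .\tag{A.8}
$$
Each $Z_S$ with $|S|\ge2$ is orthogonal to $\mathbf e$. Hence Lemma A.2(iii) gives
$$
\|\Pi(\varphi(G))\|^2\le C/p\quad\text{whenever }b_0(\varphi)=b_1(\varphi)=0 .\tag{A.9}
$$

*Lower bound.* For $k\ge2$, choose a mild $\varphi$ with $b_0=b_1=0$ and $b_k\ne0$. Take $m_0=1/2$ and $m_1=1/2+\delta\varphi$, with $\varepsilon=c_1/\sqrt B$ and $\delta=c_2\varepsilon$.

For small $c_1,c_2$ we have $F\in[1/4,3/4]$ and $\mathrm{Var}F(Z)\le4\varepsilon^2$. Theorem 4.1(a), applied given $(\alpha,\gamma)$, yields $\mathrm{KL}(P^i\|Q^i)\le Cc_1^2$. By (A.9), the divergence in (A.8) is at most $Cc_2^2$.

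So for small $c_1,c_2$ and large $p$, the laws $P^0$ and $P^1$ are within total variation distance $1/2$, for every $n$ and every $B$-bit release. Under $P^0$ we have $\beta_k=0$. Under $P^1$, (A.3) gives $|\beta_k|\ge c\delta$. Le Cam's argument yields $R_k^B\ge c/B$. ∎

### A.8. Proof of Theorem 5.1

**Part (a).** Let $u=t/h$. Let $D(x)$ be $e^{ux-u^2/2}$ minus the affine function that agrees with it at $x_1$ and $x_2$. By convexity, $D\le0$ on $[x_1,x_2]$ and $D\ge0$ elsewhere. Since $0\le\bar m\le1$,
$$
\mathbb E\big[\{\bar m(h\xi)-1_{[x_1,x_2]}(\xi)\}D(\xi)\big]\ge0 .
$$
By (2.3), $(b_0(\bar m),b_1(\bar m))\to(\pi,\beta)$. The affine part of $D$ thus contributes $o(1)$, and $b_*(\bar m)\ge\theta^--o(1)$. Another use of (2.3) gives the lower bound. The same argument for $1-\bar m$ gives the upper bound.

**Part (b).** Let $\mathcal C\subset\mathbb R^3$ be the convex set of values of $(b_0,b_1,b_*)$ over measurable functions with values in $[0,1]$. Indicators of intervals and of their complements show that $\mathcal C$ contains $(\pi,\beta,\theta^-)$ and $(\pi,\beta,\theta^+)$. They also show that its projection on the first two coordinates contains a neighborhood of $(\pi,\beta)$.

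It follows that $(\pi,\beta,\vartheta_i)$ is interior to $\mathcal C$. Indeed, a supporting functional at this point would have zero third coefficient, because $\theta^-<\vartheta_i<\theta^+$. It would then support the projection at an interior point, which is impossible.

An interior point is a proper convex combination of a point of $\mathcal C$ and the image of the constant $1/2$. It is therefore attained by a function bounded away from $0$ and $1$. By Lemma A.2(ii), after an affine rescaling, it is attained by a trigonometric polynomial $m_i$ with values in $[2\varepsilon,1-2\varepsilon]$, for some fixed $\varepsilon>0$.

Use these $m_0,m_1$ in (A.7), and choose $L$ to bound their derivatives. By (A.3), and because $\mathbb E_ZA_\alpha\to0$ in probability, $(\beta_0,\beta_1,\theta(t))$ has the required limits.

Changing $z_j$ changes $F$ by at most $a_j=C(p^{-1/2}+\|\lambda_j\|)$, where $\lambda_j$ is the block of $\lambda(\alpha)$ for SNP $j$ (taken as zero if $\|\alpha\|>r$). Since $\|\lambda\|\le2r$, we can fix $r$ so small that $\max_ja_j\le a_0$ for large $p$. Moreover, $\sum_ja_j^2$ is bounded.

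Both parts of Theorem 4.1 now apply with $c_0=\varepsilon$. They show that $\mathrm{KL}(P^i\|Q^i)$ and $\mathrm{KL}(Q^i\|P^i)$ are bounded. By (A.8) and (A.9), both divergences between $\tilde Q^0$ and $\tilde Q^1$ are bounded as well.

Bounded divergence implies contiguity, and contiguity is unaffected by $o(1)$ changes in total variation. So each consecutive pair in the chain $P^0,Q^0,\tilde Q^0,\tilde Q^1,Q^1,P^1$ is mutually contiguous. Hence $P^0$ and $P^1$ are mutually contiguous. ∎
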